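# Goh conditions for inputs balanced at different times: a golden-ratio threshold for finitely valued controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angrisani and Rampazzo obtain the Goh condition for two inputs of a control-affine system when the optimal control is *balanced* (movable in both senses) in both inputs at the same times. We consider bounded minimizers that are balanced in each input on a set having positive measure in every interval, the two sets being possibly disjoint. If the minimizer takes finitely many values, the Goh condition holds for vector fields of class $C^{1,\gamma}$, where $\gamma=(\sqrt5-1)/2$. For every modulus $\omega$ with $\omega(r)/r^\gamma\to\infty$ as $r\to0$, we construct a $C^{1,\omega}$ problem with seven control values in which it fails at every time. For general bounded minimizers the sharp class, in the same sense, is $C^{1,1}$.

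## 1. Introduction

For a control-affine minimum problem

$$
(P)\qquad
\begin{cases}
\min\Psi(x(T)),\\[2pt]
\dot x=f(x)+\sum_{i=1}^m g_i(x)u^i,\qquad u(t)\in U\subseteq\mathbb R^m,\\[2pt]
x(0)=\hat x,\qquad x(T)\in\mathfrak T,
\end{cases}
$$

the Maximum Principle can often be supplemented by the Goh condition

$$
p(t)\cdot[g_i,g_j](\bar x(t))=0. \tag{1.1}
$$

Here $(\bar u,\bar x)$ is the optimal process and $p$ is its adjoint path. In the classical theory [1, 7, 8], $\bar u$ ranges in the interior of $U$. Frankowska and Tonon [5] prove Goh conditions on tangent subspaces to polytopes and to smooth control sets. Aronna, Bonnans, Dmitruk and Lotito [3] treat bang-singular extremals.

Angrisani and Rampazzo [2] allow $C^1$ vector fields and an arbitrary, even discrete, set $U$. They require $\bar u$ to be *balanced* in the inputs $i$ and $j$: each of these components can be increased and decreased without leaving $U$. All these results share the following feature:

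**(S)** *the two inputs can be varied at the same instants.*

This is natural, since the bracket is produced by a small loop in the plane of the two inputs. Our purpose is to find out how far one can go without (S). We replace it with

**(D)** *every interval contains a set of positive measure on which $\bar u$ is $i$-balanced, and one on which $\bar u$ is $j$-balanced.*

Under (D) there may be no instant at which both inputs are balanced. The validity of (1.1) then depends on the regularity of the vector fields. With $\gamma:=(\sqrt5-1)/2$, our results are as follows.

| Bounded minimizer satisfying (D) | (1.1) holds for fields of class | (1.1) can fail in $C^{1,\omega}$ if, as $r\to0$, |
|---|---|---|
| with at most two values | $C^1$ | (no failure) |
| with finitely many values | $C^{1,\gamma}$ | $\omega(r)/r^\gamma\to\infty$ (three values suffice) |
| with arbitrary values | $C^{1,1}$ | $\omega(r)/r\to\infty$ |

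The second row covers all bounded controls with values in $\mathbb Z^m$, the setting of the examples in [2].

Here is the origin of $\gamma$, for fields of class $C^{1,\beta}$. While $\bar u$ is $i$-balanced, the primitive of the $i$-th input can make an excursion of size and duration $\delta$, with an error $\delta^{2+\beta}$. During the excursion one can use a $j$-balanced value of $\bar u$ for a time $Y\ll\delta$. This can be undone only when $\bar u$ takes that value, and the wait causes an error of order at most $Y^{1+\beta}$. The enclosed area is $\delta Y$. The borderline case of Young's inequality for these three quantities is $\beta=\gamma$, because

$$
\frac1{2+\gamma}+\frac1{1+\gamma}=1,\qquad\text{equivalently}\qquad \gamma(1+\gamma)=1. \tag{1.2}
$$

The main contributions are the positive result in the second row and the two counterexamples. We know of no earlier version of them. The positive result in the third row adapts the classical finite-codimension argument for the Goh condition [1, Ch. 20]. Giving different sizes to different inputs is a familiar device in local controllability [10]. We do not discuss Legendre–Clebsch conditions, and no result of [2] is used in the proofs.

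Section 2 contains the statements and describes the main example. Variations are introduced in Section 3 and constructed in Section 5, by means of the estimates of Section 4. Section 6 proves the necessary conditions by set separation. Section 7 proves their sharpness.

### 1.1. Remarks on the notation

**Lie brackets.** We set $[X,Y]=DY\cdot X-DX\cdot Y$, and $g_w=\sum_k w^kg_k$ for $w\in\mathbb R^m$. The vectors of a canonical basis are denoted by $\mathbf e_k$. The symbol $\lesssim$ means inequality up to a constant factor.

**Moduli.** A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. A map is of class $C^{1,\omega}$ if, on bounded sets, its derivative has modulus of continuity $O(\omega)$. We put $\Omega(r)=\int_0^r\omega$. This function is convex and strictly increasing, and

$$
\tfrac12r\omega(r)\le\Omega(r)\le r\omega(r),\qquad \Omega(cr)\le c^2\Omega(r)\quad(c\ge1).
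$$

Moreover $r\lesssim\omega(r)$ for bounded $r$.

**Sets of times.** All sets of times are measurable, and $|E|$ is the measure of $E$. We write $t\in\operatorname{supp}E$ if every neighbourhood of $t$ meets $E$ in positive measure. The set $E$ is *thick* in an open interval $O$ if $O\subseteq\operatorname{supp}E$. Finally, $F<F'$ means $\sup F\le\inf F'$.

## 2. The main results

In problem $(P)$ we assume that:

- the state ranges in $\mathbb R^n$, and $f,g_1,\dots,g_m,\Psi$ are of class $C^1$;
- $U\subseteq\mathbb R^m$ and $\mathfrak T\subseteq\mathbb R^n$ are arbitrary sets;
- a *control* is a map $u\in L^1([0,T],U)$, and the corresponding *process* $(u,x)$ is *feasible* if $x(T)\in\mathfrak T$.

**Definition 2.1.** A feasible process $(\bar u,\bar x)$ is a *local weak minimizer* if it minimizes the cost among feasible processes whose controls lie in some $L^1$ neighbourhood of $\bar u$.

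A *Boltyanski approximating cone* to $\mathfrak T$ at $\bar x(T)$ is a set $C=L\Sigma$ of the following kind. The set $\Sigma$ is a finite-dimensional convex cone, $L$ is linear, and there is a continuous map $\varphi$ from a neighbourhood of $0$ in $\Sigma$ into $\mathfrak T$ with $\varphi(c)=\bar x(T)+Lc+o(|c|)$.

**Definition 2.2.** The control $\bar u$ is *$i$-balanced on a set $E$* if there are measurable $\alpha,\beta:E\to(0,\infty)$ such that

$$
\bar u(t)+\alpha(t)\mathbf e_i\in U,\qquad \bar u(t)-\beta(t)\mathbf e_i\in U\qquad\text{for a.e. }t\in E.
$$

It is *densely $i$-balanced* on an open interval $O$ if every subinterval of $O$ contains a set of positive measure on which it is $i$-balanced.

An instant $t$ is an *$(i,j)$-alternation instant* if, for every $N$, every neighbourhood of $t$ contains sets of positive measure

$$
F_1<F_1'<\dots<F_N<F_N'
$$

such that $\bar u$ is $i$-balanced on each $F_k$ and $j$-balanced on each $F_k'$.

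**Theorem 2.3 (A maximum principle without simultaneous balance).** *Let $(\bar u,\bar x)$ be a local weak minimizer of $(P)$ with $\bar u\in L^\infty$. Let $C$ be a Boltyanski approximating cone to $\mathfrak T$ at $\bar x(T)$, with polar $C^\perp=\{q:q\cdot c\le0\ \ \forall c\in C\}$. Set $H(x,p,u)=p\cdot(f(x)+g_u(x))$.*

*Then there are an absolutely continuous path $p$ and a number $\lambda\ge0$ such that:*

- **i)** (Non-triviality) $(p,\lambda)\ne(0,0)$.
- **ii)** (Adjoint equation) $\dot p=-\partial_xH(\bar x,p,\bar u)$ *a.e.*
- **iii)** (Transversality) $p(T)\in-\lambda D\Psi(\bar x(T))-C^\perp$.
- **iv)** (Maximization) $H(\bar x(t),p(t),\bar u(t))=\max_{u\in U}H(\bar x(t),p(t),u)$ *a.e.*

*The same pair $(p,\lambda)$ has the following properties, for all $i\ne j$.*

- **v)** (Simultaneous balance) *If $\bar u$ is $i$- and $j$-balanced on $E$, then (1.1) holds on $\operatorname{supp}E$.*
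- **vi)** (Finitely many values) *Let $\bar u$ be densely $i$-balanced and densely $j$-balanced on an open interval $O$. Then (1.1) holds on $O$ in each of these cases:*
  - **(a)** *$\bar u$ takes at most two values on $O$;*
  - **(b)** *$\bar u$ takes finitely many values on $O$, and $f,g_1,\dots,g_m$ are of class $C^{1,\gamma}$.*
- **vii)** (Arbitrary values) *If $f,g_1,\dots,g_m$ are of class $C^{1,1}$, then (1.1) holds at every $(i,j)$-alternation instant. In particular, it holds on every open interval where $\bar u$ is densely $i$-balanced and densely $j$-balanced.*

Item v) is a measurable variant, for bounded controls, of the Goh condition in [2]. It is included for comparison with part 2) of the next result.

**Theorem 2.4 (Sharpness).** *Let $\omega$ be a modulus. In each of the two situations below there is a problem $(P)$ with $T=1$, $m=4$, free endpoint, polynomial $g_1,\dots,g_4$, and $f,\Psi$ of class $C^{1,\omega}$, with the following properties. It has a unique global minimizer $(\bar u,\bar x)$. The pair $(p,\lambda)$ satisfying* i)–iv) *with $C=\mathbb R^n$ is unique up to a positive factor. For $\lambda=1$,*

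$$
p(t)\cdot[g_1,g_2](\bar x(t))=-1\qquad\forall t\in[0,1].
$$

**1)** *Suppose that $\omega(r)/r^\gamma\to\infty$ as $r\to0$. Then one can take for $U$ a set of seven points of $\mathbb Z^4$, with $\bar u$ three-valued, densely $1$-balanced and densely $2$-balanced on $(0,1)$.*

**2)** *Suppose that $\omega(r)/r\to\infty$ as $r\to0$, and let $E_1,E_2\subseteq[0,1]$ be any two disjoint measurable sets. Then one can take $U$ compact, with $\bar u$ polynomial, $1$-balanced on $E_1$ and $2$-balanced on $E_2$.*

**Remark 2.5.** Choosing $\omega(r)=r^\gamma\log(1/r)$ near $0$ in part 1) gives a single counterexample of class $C^{1,\beta}$ for all $\beta<\gamma$. Part 2) shows that for general compact control sets and $C^{1,\beta}$ fields, $\beta<1$, no arrangement of disjoint balanced times forces the Goh condition at even one instant.

### 2.1. An example with seven control values

We describe the problem of part 1). Let

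$$
U=\{0\}\cup\{\mathbf e_3+\sigma\mathbf e_1,\ \mathbf e_4+\sigma\mathbf e_2:\ \sigma=-1,0,1\},\qquad
\bar u=\mathbf 1_A\mathbf e_3+\mathbf 1_B\mathbf e_4,
$$

where $A,B$ are disjoint sets, both thick in $(0,1)$. This control is $1$-balanced exactly on $A$ and $2$-balanced exactly on $B$.

The state is $x=(X,x^5)$, with $X=(x^0,\dots,x^4)$ and $x(0)=0$. The dynamics and the cost are

$$
\dot x^0=1,\qquad \dot x^k=u^k\ \ (1\le k\le4),\qquad \dot x^5=x^1u^2+K\Theta(X),\qquad \Psi=x^5+K\Theta(X). \tag{2.1}
$$

Here $K$ is a constant. The function $\Theta$ is of class $C^{1,\omega}$ and comparable to $\Omega(\operatorname{dist}(\cdot,\mathcal G))$, where $\mathcal G$ is the curve traced by

$$
\bar X(t)=\big(t,\ 0,\ 0,\ |A\cap[0,t]|,\ |B\cap[0,t]|\big),\qquad t\in[0,1].
$$

Since $D\Theta=0$ on $\mathcal G$ and $\bar u^2=0$, conditions i)–iii) give $\lambda>0$ and $p\equiv-\lambda\mathbf e_5$. On the other hand, $[g_1,g_2]=\mathbf e_5$. In Section 7 we choose $A$, $B$ and $K$ so that $\bar u$ is nevertheless optimal.

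## 3. Variations

Until the end of Section 6 we fix a process $(\bar u,\bar x)$ with $\bar u$ bounded. Only trajectories near $\bar x$ will matter, so we may assume that the vector fields have compact support. They are then of class $C^{1,\omega}$ for some modulus $\omega$. We take $\omega(r)=r^\gamma$ or $\omega(r)=r$ when the corresponding regularity is assumed.

Let $M(t)$ be the transition matrix from time $t$ to time $T$ of the equation $\dot z=D(f+g_{\bar u(t)})(\bar x(t))\,z$. For $e,w\in\mathbb R^m$ set

$$
G_w(t)=M(t)g_w(\bar x(t)),\qquad \mathcal B_{e,w}(t)=M(t)[g_e,g_w](\bar x(t)).
$$

The map $G_w$ is Lipschitz and $\mathcal B_{e,w}$ is continuous. For $v\in L^\infty([0,T],\mathbb R^m)$, let $x_v$ be the trajectory of $\bar u+v$, and put $\Delta(v)=x_v(T)-\bar x(T)$.

### 3.1. Relaxed increments

**Definition 3.1.** A *relaxed increment* is a finite sum

$$
v=\sum_h\mu_h\,(u_h-\bar u),
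$$

where the $u_h$ are bounded controls and the measurable *weights* satisfy $\mu_h\ge0$ and $\sum_h\mu_h\le1$.

A vector $w\in\mathbb R^m$ is *available* on a set $A$ if $w=\sum_hc_h(t)(u_h(t)-\bar u(t))$ a.e. on $A$, for finitely many bounded controls $u_h$ and bounded measurable functions $c_h\ge0$.

Suppose that $w_1,\dots,w_k$ are available on $A_1,\dots,A_k$. Then $\sum_l\phi_l\mathbf 1_{A_l}w_l$ is a relaxed increment whenever the functions $\phi_l\ge0$ are small enough in $L^\infty$.

If $\bar u$ is $i$-balanced on $E$, then $\pm\mathbf e_i$ are available on each of the sets $\{t\in E:1/R\le\alpha(t),\beta(t)\le R\}$. These sets increase to $E$ as $R\to\infty$.

### 3.2. Control variations

**Definition 3.2.** A pair $(t,\xi)\in[0,T]\times\mathbb R^n$ is *attainable* if for every $\eta>0$ there are a compact interval

$$
J\subset[0,T]\cap(t-\eta,t+\eta),\qquad t\notin J,
$$

and relaxed increments $v^{\varepsilon,\theta}$, defined for all small $\varepsilon>0$ and all $\theta\in[0,1]$, such that:

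- they are built on one finite family of bounded controls;
- their weights vanish outside $J$, depend continuously on $\theta$ in $L^1$, and tend to $0$ in $L^1$ as $\varepsilon\to0$, uniformly in $\theta$;
- $|\Delta(v^{\varepsilon,\theta})-\varepsilon\theta\xi|\le\eta\varepsilon$.

The requirement $t\notin J$ will let us add variations attached to the same instant. Some condition of this kind is known to be needed [4].

**Theorem 3.3.**

**1)** *If $t<T$ is a Lebesgue point of $\bar u$ and $u\in U$, then $(t,G_{u-\bar u(t)}(t))$ is attainable.*

**2)** *If the fields are of class $C^{1,1}$ and $t$ is an $(i,j)$-alternation instant, then both pairs $(t,\pm\mathcal B_{\mathbf e_i,\mathbf e_j}(t))$ are attainable.*

**3)** *Let $e,-e,w$ be available on $A$, and let $-w$ be available on $B$. Both pairs $(t,\pm\mathcal B_{e,w}(t))$ are attainable in each of these cases:*

- **(a)** *$A=B$ and $t\in\operatorname{supp}A$;*
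- **(b)** *$A$ and $B$ are thick in an open interval $O\ni t$, and partition it up to a null set;*
- **(c)** *$A$ and $B$ are thick in an open interval $O\ni t$, and the fields are of class $C^{1,\gamma}$.*

The proof is given in Section 5.

## 4. Approximation of solutions

The estimates in this section are of a standard kind. We prove them because the dependence of the remainder on $\omega$ is essential.

Let $u,u'$ be bounded $\mathbb R^m$-valued maps with trajectories $x,x'$, and let $y(t)=\int_0^t(u'-u)$. The function $\zeta=x'-x-g_y(x)$ vanishes at $0$ and satisfies

$$
\dot\zeta=(f+g_{u'})(x')-(f+g_{u'})(x)-Dg_y(x)\,\dot x.
$$

Hence $|\dot\zeta|\lesssim|\zeta|+|y|$, and Gronwall's lemma gives

$$
\|x'-x-g_y(x)\|_\infty\lesssim\|y\|_1. \tag{4.1}
$$

The constant depends on $u,u'$ only through their $L^\infty$ bounds.

**Lemma 4.1.** *Fix $e,w\in\mathbb R^m$. Let $a,b$ be $1$-Lipschitz real functions on $[0,T]$ that vanish at both ends, and assume*

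$$
\int_0^T\dot a\,G_e\,dt=\int_0^T\dot b\,G_w\,dt=0. \tag{4.2}
$$

*Put $\varrho=|a|+|b|$ and $\nu=|\dot a|+|\dot b|$. Then, for every $t_*\in[0,T]$,*

$$
\Big|\Delta(\dot ae+\dot bw)-\mathcal B_{e,w}(t_*)\int_0^Ta\dot b\,dt\Big|\lesssim\mathcal R,
$$

*where*

$$
\mathcal R:=\|\varrho\|_1\|\nu\|_1+\int_0^T\Omega(\varrho)\,dt+\int_0^T\omega(|t-t_*|)\,\varrho\,\nu\,dt.
$$

*The constant does not depend on $a,b,t_*$.*

*Proof.* Set $y=ae+bw$, $v=\dot y$ and $z=x_v-\bar x$. Taylor's formula gives

$$
\dot z=D(f+g_{\bar u})(\bar x)z+g_v(\bar x)+Dg_v(\bar x)z+O(\Omega(|z|)).
$$

By (4.1), $z=g_y(\bar x)+O(\|\varrho\|_1)$. Jensen's inequality then yields $\int\Omega(|z|)\lesssim\int\Omega(\varrho)$. By variation of constants and (4.2),

$$
\Delta(v)=\int_0^TM\,Dg_v(\bar x)\,g_y(\bar x)\,dt+O\Big(\|\varrho\|_1\|\nu\|_1+\int_0^T\Omega(\varrho)\,dt\Big).
$$

The integrand is bilinear in $(y,v)$, with coefficients that have modulus of continuity $O(\omega)$ in time. Freezing them at $t_*$ produces the last term of $\mathcal R$. The frozen integral equals $\mathcal B_{e,w}(t_*)\int a\dot b$, because $\int a\dot a=\int b\dot b=0$ and $\int b\dot a=-\int a\dot b$. ∎

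**Lemma 4.2.** *Fix $s\in[0,T]$. Let $v$ be supported in $[0,s]$ and $v'$ in $[s,T]$. As $\|v\|_1+\|v'\|_1\to0$,*

$$
\Delta(v+v')=\Delta(v)+\Delta(v')+o(|\Delta(v)|).
$$

*Proof.* Let $z=x_v(s)-\bar x(s)$. The differential of the flow of $\bar u+v'$ from $s$ to $T$ tends to $M(s)$ as $\|v'\|_1\to0$ and the initial point tends to $\bar x(s)$. Hence $\Delta(v+v')-\Delta(v')$ and $\Delta(v)$ are both equal to $M(s)z+o(|z|)$. The claim follows because $M(s)$ is invertible. ∎

The next statement is a form of the chattering lemma [6].

**Lemma 4.3.** *Let $v^\zeta=\sum_h\mu_h^\zeta(u_h-\bar u)$ be relaxed increments whose weights depend continuously in $L^1$ on a parameter $\zeta$. For every $\sigma>0$ there are controls $u^\zeta$, continuous in $\zeta$ in $L^1$, such that*

$$
|\Delta(u^\zeta-\bar u)-\Delta(v^\zeta)|\le\sigma,\qquad
\|u^\zeta-\bar u\|_1\le\sum_h\|\mu_h^\zeta\|_1\|u_h-\bar u\|_\infty.
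$$

*Proof.* Divide $[0,T]$ into $q$ equal cells. In each cell $I$, use the controls $u_h$ on consecutive intervals of lengths $\int_I\mu_h^\zeta$, and use $\bar u$ on the remainder. Continuity and the second inequality are immediate.

Let $\phi_h=u_h-\bar u$, and let $\phi_h^q$ be the step function of its cell averages. The primitive of $u^\zeta-\bar u-v^\zeta$ is bounded by

$$
\sum_h\big(\|\phi_h-\phi_h^q\|_1+\|\phi_h\|_\infty T/q\big).
$$

This bound is independent of $\zeta$ and tends to $0$ as $q\to\infty$. The first inequality now follows from (4.1). ∎

## 5. Proof of Theorem 3.3

### 5.1. Proof of 1)

Take $J=[t+h,t+2h]$ and $v^{\varepsilon,\theta}=\varepsilon\theta h^{-1}\mathbf 1_J(u-\bar u)$. For fixed $h$, linearization gives

$$
\Delta(v^{\varepsilon,\theta})=\frac{\varepsilon\theta}{h}\int_JG_{u-\bar u(s)}(s)\,ds+o(\varepsilon).
$$

As $h\to0$, the average over $J$ tends to $G_{u-\bar u(t)}(t)$. ∎

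### 5.2. Proof of 2)

Fix $\eta>0$ and let $N=2n+3$. Take $2N+1$ alternating pairs of sets within distance $\eta/2$ of $t$. Either the first $N$ pairs or the last $N$ pairs lie in a compact interval $J\subset(t-\eta,t+\eta)$ that does not contain $t$. Call them $F_1<F_1'<\dots<F_N<F_N'$. After shrinking these sets, we may assume that $\pm\mathbf e_i$ are available on every $F_k$ and $\pm\mathbf e_j$ on every $F_k'$.

For $c\in\mathbb R^N$, with $c_0:=0$, define $a(0)=b(0)=0$ and

$$
\dot a=\sum_{k=1}^N(c_k-c_{k-1})\frac{\mathbf 1_{F_k}}{|F_k|},\qquad
\dot b=\sum_{k=1}^Nc_k\frac{\mathbf 1_{F_k'}}{|F_k'|}.
$$

The requirements $a(T)=b(T)=0$ and (4.2), with $e=\mathbf e_i$ and $w=\mathbf e_j$, are $2n+2$ homogeneous linear equations in $c$. Choose a solution with $|c|=1$. Since $a=c_k$ on $F_k'$, we have $\int a\dot b=1$.

For small $\varepsilon$, the pair $(\pm\theta\sqrt\varepsilon\,a,\sqrt\varepsilon\,b)$ generates a relaxed increment and satisfies the hypotheses of Lemma 4.1. For this pair $\varrho\lesssim\sqrt\varepsilon\,\mathbf 1_J$ and $\|\nu\|_1\lesssim\sqrt\varepsilon$, with constants depending only on $n$. Taking $\omega(r)=r$ and $t_*=t$, we find $\mathcal R\lesssim\eta\varepsilon$ with a constant independent of $\eta$. Since $\eta$ is arbitrary, the claim follows. ∎

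### 5.3. Proof of 3)

Fix $\eta>0$. Choose a compact interval $J\subset(t-\eta,t+\eta)$ not containing $t$, such that $|A\cap J|>0$ and

$$
|\mathcal B_{e,w}(s)-\mathcal B_{e,w}(t)|\le\eta/2\qquad\forall s\in J. \tag{5.1}
$$

In cases (b) and (c) take $J\subset O$. Replace $A$ and $B$ by their intersections with $J$. In all three cases they now have the same support, which we call $Z$. The constants below may depend on these choices, but not on $\varepsilon$ or $\theta$.

**Step 1: the scales.** For every small $\varepsilon$ we find numbers $0<Y\le\delta\le\tau$ and intervals $I\subseteq I'\subseteq J$, of lengths $\delta$ and $\tau$, such that

$$
\delta Y=\varepsilon,\qquad |A\cap I|\ge\delta/2,\qquad |B\cap I'|\ge Y/2, \tag{5.2}
$$

and, as $\varepsilon\to0$,

$$
\tau\to0,\qquad \frac{\delta\,\omega(\delta)}{Y}\to0,\qquad \frac{\tau\,\omega(Y)}{\delta}\to0. \tag{5.3}
$$

In cases (a) and (b), take $Y=\delta=\tau=\sqrt\varepsilon$ and $I=I'$. In case (a), centre $I$ at a density point of $A$. In case (b), slide its centre from a density point of $A$ to a density point of $B$. By continuity, some position gives $|A\cap I|=|B\cap I|=\delta/2$.

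In case (c), centre both intervals at a density point of $A$ and set

$$
\delta=(\varepsilon\tau)^{1/(2+\gamma)},\qquad Y=\delta^{1+\gamma}/\tau.
$$

For each fixed small $\tau$ we have $|B\cap I'|>0$. Hence (5.2) and $Y\le\delta\le\tau$ hold for all sufficiently small $\varepsilon$. They therefore still hold if $\tau=\tau(\varepsilon)$ tends to $0$ slowly enough. With $\omega(r)=r^\gamma$, identity (1.2) gives

$$
\frac{\delta\,\omega(\delta)}Y=\tau,\qquad
\frac{\tau\,\omega(Y)}\delta=\tau^{1-\gamma}\delta^{\gamma(1+\gamma)-1}=\tau^{1-\gamma}.
$$

This proves (5.3).

**Step 2: the large excursion.** Choose subsets $A_1<\dots<A_{n+2}$ of $A\cap I$, each of measure $\ell=\delta/(2n+4)$. There are numbers $c_k$ with $\max_k|c_k|=1$ such that $\dot a=\sum_kc_k\mathbf 1_{A_k}$ satisfies the $n+1$ equations

$$
\int\dot a=0,\qquad \int\dot a\,G_e=0.
$$

The primitive $a$ is supported in $I$, and $|a|\le\delta$.

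Let $D=B\cap I'$. Take $k$ with $|c_k|=1$ and split $A_k$ into two consecutive parts of equal measure. The averages of $a$ over the two parts differ by $\ell/2$. So one of the parts, say $F$, satisfies

$$
\Big|\frac1{|F|}\int_Fa-\frac1{|D|}\int_Da\Big|\ge\frac\ell4.
$$

**Step 3: the small excursion.** Define $b_0(0)=0$ and

$$
\dot b_0=Y\Big(\frac{\mathbf 1_F}{|F|}-\frac{\mathbf 1_D}{|D|}\Big).
$$

By Step 1, $Y/|F|$ and $Y/|D|$ are bounded. The function $b_0$ is supported in $I'$, and

$$
|b_0|\le Y,\qquad \Big|\int a\dot b_0\Big|\ge\frac{\varepsilon}{8n+16},\qquad \Big|\int\dot b_0\,G_w\Big|\lesssim Y\tau.
$$

The last integral may be much larger than $\varepsilon$, so we cancel it exactly. Let $\Gamma(s)=(1,G_w(s))$, and let $W\subseteq\mathbb R^{1+n}$ be the span of $\Gamma(Z)$. The vectors

$$
\int(\phi\mathbf 1_A-\psi\mathbf 1_B)\,\Gamma\,ds,\qquad \phi,\psi\in L^\infty,\quad\phi,\psi\ge0,
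$$

form a convex cone in $W$. Since both $A$ and $B$ have support $Z$, its closure contains $\pm\Gamma(Z)$. The cone is thus dense in $W$, and, being convex, it equals $W$.

Fix such representations for the vectors of a basis of $W$ and for their opposites. Then every $\zeta\in W$ has a representation with $\phi,\psi\lesssim|\zeta|$. Apply this to $\zeta=-\int\dot b_0\,\Gamma\in W$, whose first component is $0$. Set

$$
b_1(s)=\int_0^s(\phi\mathbf 1_A-\psi\mathbf 1_B),\qquad b=b_0+b_1.
$$

Then $b_1$ is supported in $J$ and $|b_1|+|\dot b_1|\lesssim Y\tau$. The pair $(a,b)$ satisfies (4.2). Since $\int a\dot b_1=O(\delta^2Y\tau)=o(\varepsilon)$, we also have

$$
\Big|\int a\dot b\Big|\gtrsim\varepsilon. \tag{5.4}
$$

**Step 4: the remainder.** We have $\varrho\lesssim\delta$ on $I$, $\varrho\lesssim Y$ on $I'\setminus I$, and $\varrho\lesssim Y\tau$ on $J\setminus I'$. Moreover $\int_I\nu\lesssim\delta$ and $\int_{J\setminus I}\nu\lesssim Y$. For $t_*\in I$, the three terms of $\mathcal R$ are bounded, up to constants, by

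$$
\delta^3+\tau\delta Y,\qquad
\delta^2\omega(\delta)+\tau Y\omega(Y),\qquad
\delta^2\omega(\delta)+Y^2\big(\omega(\tau)+\tau\big).
$$

Since $Y^2\le\delta Y=\varepsilon$, it follows from (5.3) that

$$
\frac{\mathcal R}{\varepsilon}\lesssim\frac{\delta\,\omega(\delta)}Y+\frac{\tau\,\omega(Y)}\delta+\omega(\tau)\longrightarrow0.
$$

**Step 5: normalization.** The function $\dot a$ is bounded and vanishes outside $A$. The function $\dot b$ is a bounded nonnegative function on $A$ minus a bounded nonnegative function on $B$. By availability, there is a fixed $\kappa_0\in(0,1]$ such that, for all $|\kappa'|\le\kappa_0$,

$$
v=\kappa'\dot a\,e+\kappa_0\dot b\,w
$$

is a relaxed increment to which Lemma 4.1 applies. Its weights have $L^1$ norm $O(\delta)$.

By (5.4), for a small fixed $\kappa>0$ we may take $\kappa'=\pm\theta\kappa\varepsilon\big/\big(\kappa_0\int a\dot b\big)$. Lemma 4.1 and Step 4 give

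$$
\Delta(v)=\pm\theta\kappa\varepsilon\,\mathcal B_{e,w}(t_*)+o(\varepsilon),
$$

uniformly in $\theta$. Renaming $\kappa\varepsilon$ as $\varepsilon$ and using (5.1) completes the proof. ∎

## 6. Proof of Theorem 2.3

### 6.1. Set separation

Let $\mathcal K$ be the convex cone generated by the vectors $\xi$ that occur in attainable pairs. Write $\Psi'=D\Psi(\bar x(T))$ and consider the convex cone

$$
\mathcal Z=\{(\xi-Lc,\ \Psi'\xi+r):\ \xi\in\mathcal K,\ c\in\Sigma,\ r\ge0\}\subseteq\mathbb R^{n+1}.
$$

**Lemma 6.1.** $\mathcal Z\ne\mathbb R^{n+1}$.

*Proof.* Suppose otherwise, and represent the vectors of a basis and their opposites as elements of $\mathcal Z$. This yields attainable pairs $(t_k,\xi_k)$, $1\le k\le N$, and continuous, positively homogeneous maps $\theta_k(\zeta)\ge0$, $c(\zeta)\in\Sigma$, $r(\zeta)\ge0$ such that

$$
\zeta=\big(\xi(\zeta)-Lc(\zeta),\ \Psi'\xi(\zeta)+r(\zeta)\big),\qquad \xi(\zeta):=\sum_k\theta_k(\zeta)\xi_k.
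$$

Fix $\rho>0$ such that all $\theta_k\le1$ on the ball $|\zeta|\le2\rho$.

Let $\eta>0$. Apply Definition 3.2 to the pairs in succession, with tolerances at most $\eta$. Take each tolerance so small that $J_k$ avoids all the instants $t_l$ and all the previously chosen intervals. Then $v^\zeta=\sum_kv_k^{\varepsilon,\theta_k(\zeta)}$ is a relaxed increment.

By Lemmas 4.2 and 4.3, for small $\varepsilon$ there are processes $(u^\zeta,x^\zeta)$, continuous in $\zeta$, with

$$
|x^\zeta(T)-\bar x(T)-\varepsilon\xi(\zeta)|\le(N+1)\eta\varepsilon.
$$

Moreover $u^\zeta\to\bar u$ in $L^1$ as $\varepsilon\to0$, uniformly in $\zeta$. Consider the continuous map

$$
\Phi(\zeta)=\frac1\varepsilon\Big(x^\zeta(T)-\varphi(\varepsilon c(\zeta)),\ \ \Psi(x^\zeta(T))-\Psi(\bar x(T))+\varepsilon r(\zeta)\Big).
$$

If first $\eta$ and then $\varepsilon$ are small enough, $|\Phi(\zeta)-\zeta|\le\rho$ on the ball $|\zeta|\le2\rho$. Brouwer's theorem, applied to $\zeta\mapsto\zeta-\Phi(\zeta)+(0,-\rho)$, gives a point with $\Phi(\zeta)=(0,-\rho)$. The corresponding process is feasible and has smaller cost than $(\bar u,\bar x)$. For small $\varepsilon$ this contradicts local minimality. ∎

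### 6.2. The multiplier

By Lemma 6.1, some $(q,\lambda)\ne0$ is nonnegative on $\mathcal Z$. Hence $\lambda\ge0$ and $q\in C^\perp$. Define

$$
p(t)=-(q+\lambda\Psi')M(t).
$$

Then i)–iii) hold, and $p(T)\cdot\xi\le0$ for every attainable pair $(t,\xi)$. Parts 1) and 2) of Theorem 3.3 give iv) and vii).

For v), write $E$ as an increasing union of sets on which $\pm\mathbf e_i$ and $\pm\mathbf e_j$ are available. Part 3)(a) gives (1.1) on the supports of these sets. Their union is dense in $\operatorname{supp}E$, so v) follows by continuity.

For vi), take any open subinterval of $O$. Inside it, choose an open interval $O'$ that minimizes the number of values taken by $\bar u$ on sets of positive measure. Each of these values is then taken on a set that is thick in $O'$.

By hypothesis, one of these values, $u'$, is $i$-balanced, and one, $u''$, is $j$-balanced. If $u'=u''$, then v) gives (1.1) on $O'$. Otherwise let

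$$
A=\{t\in O':\bar u(t)=u'\},\qquad B=\{t\in O':\bar u(t)=u''\}.
$$

Choose $\alpha,\beta>0$ with $u''+\alpha\mathbf e_j\in U$ and $u''-\beta\mathbf e_j\in U$. For $\sigma\in\{0,\alpha\}$ put $w_\sigma=u''+\sigma\mathbf e_j-u'$. The vectors $\pm\mathbf e_i$ and $w_\sigma$ are available on $A$. The vector

$$
-w_\sigma=(u'-u'')+\frac\sigma\beta(-\beta\mathbf e_j)
$$

is available on $B$. Part 3)(b) of Theorem 3.3 in case vi)(a), and part 3)(c) in case vi)(b), give

$$
p(t)\cdot[g_i,g_{w_\sigma}](\bar x(t))=0\qquad\forall t\in O'.
$$

Subtracting the identities for $\sigma=\alpha$ and $\sigma=0$ yields (1.1) on $O'$. Thus (1.1) holds on a dense subset of $O$, and by continuity on all of $O$. ∎

## 7. Proof of Theorem 2.4

### 7.1. The penalty

We use the regularized distance [9, Ch. VI, §2]. For every nonempty closed set $\mathcal G$ in a Euclidean space, there is a function $\mathsf d$, smooth outside $\mathcal G$ and comparable to $d:=\operatorname{dist}(\cdot,\mathcal G)$, such that $|D\mathsf d|\lesssim1$ and $|D^2\mathsf d|\lesssim1/d$.

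**Lemma 7.1.** *For any such $\mathsf d$, the function $\Theta=\Omega(\mathsf d)$ is of class $C^{1,\omega}$, and $D\Theta=0$ on $\mathcal G$.*

*Proof.* Since $\Theta=o(d)$, its derivative vanishes on $\mathcal G$. Outside $\mathcal G$ it equals $\omega(\mathsf d)D\mathsf d$. Consider points $X,X'$ at distance $h$. If $d(X)\le2h$, both derivatives are $O(\omega(h))$. Otherwise the segment joining the points stays at distance at least $d(X)/2$ from $\mathcal G$, and concavity of $\omega$ gives

$$
|D\Theta(X)-D\Theta(X')|\lesssim\omega(h)+\omega(d(X))\frac h{d(X)}\le2\omega(h).\qquad∎
$$

Let $y$ be a $2$-Lipschitz path on $[0,1]$ with $y(0)=0$. Extend it by constants to $\mathbb R$ and set

$$
\mathcal E(y)=\int_0^1\Omega(|y|)\,dt+\Omega(|y(1)|)=\int_{-1}^2\Omega(|y|)\,dt.
$$

Put $\beta=\gamma$ in part 1) and $\beta=1$ in part 2). The hypothesis on $\omega$ gives

$$
\Omega^{-1}(r)=o\big(r^{1/(1+\beta)}\big)\qquad\text{as }r\to0. \tag{7.1}
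$$

We have $|y|\ge\|y\|_\infty/2$ on a subinterval of $[0,2]$ of length $\|y\|_\infty/4$. Also, $\Omega(r)\gtrsim r^{1+\beta}$ on $[0,1]$. Hence

$$
\|y\|_\infty\le c_0\,\mathcal E(y)^{1/(2+\beta)}, \tag{7.2}
$$

where $c_0$ depends only on $\omega$. Finally, every interval $I\subseteq[-1,2]$ of length $1/N$ satisfies

$$
\inf_I|y|\le\Omega^{-1}(N\mathcal E(y)). \tag{7.3}
$$

Below, $3I$ denotes the interval concentric with $I$ and three times as long.

### 7.2. Proof of 1)

**The sets $A$ and $B$.** For each integer $N\ge1$ define

$$
P_N(r)=12c_0N\big(\Omega^{-1}(Nr)+r\big)\,r^{1/(2+\gamma)}.
$$

By (7.1) and (1.2), $P_N(r)=o(r)$ as $r\to0$, for each fixed $N$.

Enumerate the open subintervals of $(0,1)$ with rational endpoints as $O_1,O_2,\dots$, and put $\eta_0=1$. Suppose that pairwise disjoint, compact, nowhere dense sets $S_1,\dots,S_{k-1}$ have been constructed. Choose, in this order:

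1. a nondegenerate compact interval $J_k\subset O_{\lceil k/2\rceil}$ disjoint from these sets;
2. an integer $N_k\ge1$ such that any two of $S_1,\dots,S_{k-1},J_k$ are at distance greater than $3/N_k$;
3. a number $0<\eta_k\le\eta_{k-1}/2$ such that $P_{N_k}(r)\le r$ for $0<r\le\eta_k$;
4. a compact, nowhere dense set $S_k\subset J_k$ with $0<|S_k|\le\eta_k$.

Set

$$
A=\bigcup_{k\text{ odd}}S_k,\qquad B=\bigcup_{k\text{ even}}S_k.
$$

These sets are disjoint and thick in $(0,1)$. Let $U$ and $\bar u$ be as in Section 2.1.

**Lemma 7.2.** *For every control $u$ with values in $U$, the path $y(t)=\int_0^t(u-\bar u)$ satisfies*

$$
\Big|\int_0^1y^1\dot y^2\,dt\Big|\le\frac{\mathcal E(y)}{\eta_1}.
$$

*Proof.* The path $y$ is $2$-Lipschitz. Write $\mathcal E=\mathcal E(y)$. The left-hand side is at most $1$, so the cases $\mathcal E=0$ and $\mathcal E\ge\eta_1$ are immediate. Otherwise choose $k$ with

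$$
\eta_{k+1}\le\mathcal E<\eta_k.
$$

Divide $[0,1]$ into $N=N_k$ equal cells, and put $\sigma=\Omega^{-1}(N\mathcal E)+\mathcal E$.

For each cell $I$, the interval $3I$ meets at most one of $S_1,\dots,S_k$. The remaining sets $S_l$ have total measure at most $2\eta_{k+1}\le2\mathcal E$. Therefore

$$
|A\cap3I|\le2\mathcal E\qquad\text{or}\qquad|B\cap3I|\le2\mathcal E.
$$

Suppose that the second alternative holds. Since $|u^2|\le u^4$ on $U$, the functions $b_\pm=y^4\pm y^2$ satisfy $\dot b_\pm\ge-\mathbf 1_B$. Their total decrease on $3I$ is thus at most $2\mathcal E$.

By (7.3), each outer third of $3I$ contains a point where $|b_\pm|\le2\Omega^{-1}(N\mathcal E)$. The left point bounds $b_\pm$ from below on $I$, and the right point bounds it from above. Hence

$$
\sup_I|b_\pm|\le2\sigma,\qquad \int_I|\dot b_\pm|\le4\sigma+4\mathcal E\le8\sigma.
$$

The same bounds hold for $y^2=(b_+-b_-)/2$. It follows that $|\int_Iy^1\dot y^2|\le8\sigma\|y\|_\infty$.

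Under the first alternative, the functions $y^3\pm y^1$ give these bounds for $y^1$. Integration by parts then yields $|\int_Iy^1\dot y^2|\le12\sigma\|y\|_\infty$.

Summing over the cells and using (7.2), we conclude that

$$
\Big|\int_0^1y^1\dot y^2\,dt\Big|\le P_{N_k}(\mathcal E)\le\mathcal E.\qquad∎
$$

**Optimality of $\bar u$.** In (2.1) take $K=1+1/\eta_1$ and $\Theta=\Omega(\mathsf d)$, where $\mathsf d$ is a regularized distance from $\mathcal G$, scaled so that $\mathsf d\ge2\operatorname{dist}(\cdot,\mathcal G)$. By Lemma 7.1, the data have the required regularity.

The curve $\mathcal G$ is the graph of a $1$-Lipschitz map of $t$. Along any process we therefore have $|y(t)|\le2\operatorname{dist}(X(t),\mathcal G)\le\mathsf d(X(t))$. Also $x^1=y^1$ and $u^2=\dot y^2$. Lemma 7.2 gives

$$
\Psi(x(1))\ge\int_0^1y^1\dot y^2\,dt+K\mathcal E(y)\ge\mathcal E(y).
$$

The cost of $\bar u$ is $0$, and $\mathcal E(y)>0$ unless $u=\bar u$ a.e. So $\bar u$ is the unique global minimizer. Its multiplier and the bracket were computed in Section 2.1. ∎

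### 7.3. Proof of 2)

By inner regularity of Lebesgue measure, there are pairwise disjoint compact sets $S_k\subseteq[0,1]$, possibly empty, such that, up to null sets,

$$
E_1=\bigcup_{k\text{ odd}}S_k,\qquad E_2=\bigcup_{k\text{ even}}S_k.
$$

Put $\iota(k)=1$ for odd $k$ and $\iota(k)=2$ for even $k$. Choose $N_k$ so that any two nonempty sets among $S_1,\dots,S_k$ are at distance greater than $3/N_k$. By (7.1), for each fixed $N$,

$$
Q_N(r):=2c_0N^3r^{4/3}+2N\big(\Omega^{-1}(Nr)+2N^2r\big)^2=o(r).
$$

Choose numbers $\eta_k\in(0,1]$, decreasing to $0$, such that $Q_{N_k}(r)\le r$ for $0<r\le\eta_k$. Define

$$
\bar u(t)=(0,0,t,t^2),\qquad
U=\bar u([0,1])\cup\bigcup_k\{\bar u(s)\pm\eta_k\mathbf e_{\iota(k)}:\ s\in S_k\}.
$$

The set $U$ is compact, and $\bar u$ is balanced as required.

With $y=(x^1,x^2)$ and $x(0)=0$, consider the system

$$
\dot x^0=1,\quad \dot x^1=u^1,\quad \dot x^2=u^2,\quad
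\dot x^3=x^1u^2+K\big(\Omega(|y|)+u^4-2x^0u^3+(x^0)^2\big),
$$

and the cost $\Psi=x^3+K\Omega(|y|)$. Lemma 7.1, with $\mathsf d=|y|$, shows that the data have the required regularity. Since $u^4=(u^3)^2$ on $U$,

$$
\Psi(x(1))=\int_0^1x^1u^2\,dt+K\mathcal F,\qquad
\mathcal F:=\mathcal E(y)+\int_0^1(u^3(t)-t)^2\,dt.
$$

Suppose that $\eta_{k+1}\le\mathcal F<\eta_k$, and divide $[0,1]$ into $N=N_k$ equal cells. For $r\in\{1,2\}$, call a cell $I$ *$r$-quiet* if $3I$ meets no $S_l$ with $l\le k$ and $\iota(l)=r$. Every cell is $1$-quiet or $2$-quiet.

At any time $t$ in an $r$-quiet cell, either $|u^r(t)|\le\eta_{k+1}$ or $|u^3(t)-t|\ge1/N$. Hence $|u^r|\le\mathcal F+N^2(u^3-t)^2$ on that cell. Together with (7.3), this gives

$$
\int_I|u^r|\le2N^2\mathcal F,\qquad
\sup_I|x^r|\le\sigma:=\Omega^{-1}(N\mathcal F)+2N^2\mathcal F.
$$

On the $2$-quiet cells we estimate $\int x^1u^2$ directly. The remaining cells are $1$-quiet. We group them into maximal intervals and integrate by parts on each one. An endpoint of such an interval is $0$, or $1$, or belongs to both a $1$-quiet and a $2$-quiet cell. In each case $|x^1x^2|\le\sigma^2$ there. Therefore, by (7.2),

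$$
\Big|\int_0^1x^1u^2\,dt\Big|\le2N^3\mathcal F\,\|y\|_\infty+2N\sigma^2\le Q_N(\mathcal F). \tag{7.4}
$$

The last quantity is at most $\mathcal F$, by the choice of $\eta_k$. If instead $\mathcal F\ge\eta_1$, the integral is at most $1\le\mathcal F/\eta_1$ in absolute value.

With $K=1+1/\eta_1$, every process thus has cost at least $\mathcal F$. Since $\mathcal F=0$ only for $\bar u$, whose cost is $0$, this control is the unique global minimizer. Conditions i)–iii) give $\lambda>0$ and $p\equiv-\lambda\mathbf e_3$, while $[g_1,g_2]=\mathbf e_3$. ∎

**Remark 7.3 (Finitely many alternations).** No fixed number of alternations forces the Goh condition, even for polynomial data. In Section 7.3, take any two disjoint compact sets $S_1,S_2$ and no others, with $\eta_1=\eta_2=1$ and $\omega(r)=r$. Estimate (7.4) then holds with $N=N_2$ for every control. Since $\mathcal F$ is bounded, $Q_N(\mathcal F)\lesssim\mathcal F$. For large $K$, the control $\bar u$ is optimal and violates (1.1) at every time.

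**Remark 7.4 (Possible generalizations).** Theorem 2.3 assumes that the minimizer is bounded, and we have not treated merely integrable ones. Also, the minimizer in Section 7.3 takes a continuum of values. For bounded minimizers with countably many values, our results place the critical Hölder exponent under (D) between $\gamma$ and $1$. We do not know its value.

## References

[1] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, 2004.

[2] F. Angrisani and F. Rampazzo, *Higher order necessary conditions for optimal controls not ranging in the interior*, arXiv:2505.00790, 2025.

[3] M. S. Aronna, J. F. Bonnans, A. V. Dmitruk and P. A. Lotito, *Quadratic order conditions for bang-singular extremals*, Numer. Algebra Control Optim. 2 (2012), 511–546.

[4] R. M. Bianchini and M. Kawski, *Needle variations that cannot be summed*, SIAM J. Control Optim. 42 (2003), 218–238.

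[5] H. Frankowska and D. Tonon, *Pointwise second-order necessary optimality conditions for the Mayer problem with control constraints*, SIAM J. Control Optim. 51 (2013), 3814–3843.

[6] R. V. Gamkrelidze, *Principles of Optimal Control Theory*, Plenum Press, 1978.

[7] B. S. Goh, *Necessary conditions for singular extremals involving multiple control variables*, SIAM J. Control 4 (1966), 716–731.

[8] A. J. Krener, *The high order maximal principle and its application to singular extremals*, SIAM J. Control Optim. 15 (1977), 256–293.

[9] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

[10] H. J. Sussmann, *A general theorem on local controllability*, SIAM J. Control Optim. 25 (1987), 158–194.
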